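# Pairwise Equalizing with Identical Constraints: Constraint-Independent Linear Rates for Smooth Strongly Convex Objectives

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper analyzes *Pairwise Equalizing* (PE), the gossip algorithm of Nikookhoy, Lu, and Tang for minimizing a sum of $N\ge3$ local objectives over a common constraint set. The set may be any nonempty closed convex subset of a Hilbert space, and the links used infinitely often need only form a connected graph. We show that PE converges for uniformly strictly convex objectives that are bounded on bounded sets, without differentiability or a constraint qualification. For smooth strongly convex objectives with condition number $\kappa$, its Lyapunov function contracts by the factor $1-(1+\kappa)^{2-N}$ whenever some node has heard from all the others, however long this takes and whatever the constraints. This factor is best possible for $\kappa=1$, and the dual variables converge linearly as well. For the same objectives under i.i.d. gossiping with spectral gap $\sigma$, the mean-square error decays with time constant $O(\kappa(1+\log\tau)/\sigma)$. Here $\tau\le1/\sigma$, and $\tau$ is at most the maximum degree if links are sampled uniformly. This improves the bound $O(\kappa/\sigma^2)$ known for common constraints on random networks. Up to the factor $1+\log\tau$, it matches a lower bound for PE that holds on every network, even without constraints.**

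## I. Introduction

Estimation, learning, and coordination tasks in networks often reduce to a problem of the form

$$\min_{x\in\Omega}\sum_{i=1}^N f_i(x), \tag{1}$$

where the convex function $f_i$ belongs to node $i$ and the convex set $\Omega$ is shared by all $N$ nodes. Nikookhoy, Lu, and Tang [1], extending [2], proposed a stepsize-free gossip algorithm for (1) called *Pairwise Equalizing* (PE). Their main theorem states that every estimate converges to the minimizer under three hypotheses: the $f_i$'s are continuously differentiable and uniformly strictly convex on $\mathbb R^n$, every point of $\Omega$ is a regular point of the constraints, and the links used infinitely often form a connected graph. We call the last hypothesis *minimal connectivity*. The theorem gives no rate, and [1, Remark 2] leaves the behavior of the Lagrange multipliers open.

Later work falls into two groups. The first consists of dual methods, which are close relatives of PE. Wu and Lu [3] treat strongly convex objectives and node-dependent constraint sets with a common interior point. They prove convergence under minimal connectivity, and an $O(1/k)$ dual rate when the network is connected over windows of bounded length. Linear rates for dual methods are known for smooth unconstrained problems [4], [5], and for sets having an additional intersection property [6].

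The second group consists of proximal gradient methods, which converge linearly for smooth strongly convex objectives and any common constraint or regularizer. This is known for fixed networks [7], [8] and for networks connected over bounded windows [9]. For random networks, the closest result is that of Liu et al. [10]. Their method has a time constant of order $\kappa/\sigma^2$, where $\kappa$ is the condition number and $\sigma$ the spectral gap, and its stepsize depends on $\sigma$. They note that, to their knowledge, the order $\kappa/\sigma$ had been attained only on fixed networks. We know of no result in either group that gives a linear rate for general convex constraints under minimal connectivity.

In this paper, we show that PE, without modification, has the following properties for every nonempty closed convex $\Omega$ in a Hilbert space, and more generally for every common proper lower semicontinuous convex regularizer.

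1. Under minimal connectivity, PE converges for uniformly strictly convex objectives that are bounded on bounded sets (Theorem 1). Under the hypotheses of [1], the multipliers converge too (Corollary 1).
2. Under minimal connectivity, with smooth strongly convex objectives, convergence is linear in the number of completed rounds of communication. The factor is $1-(1+\kappa)^{2-N}$ (Theorem 2), and its exponential dependence on $N$ is unavoidable for a single round (Proposition 2).
3. For the same objectives under i.i.d. gossiping, the time constant is $O(\kappa(1+\log\tau)/\sigma)$, where $\tau$ is a network parameter (Theorem 3). On every network, PE has a time constant of at least $\kappa/(320\sigma)$ on some unconstrained problem (Theorem 4).

For uniform gossiping on graphs of bounded degree, $\tau$ is bounded, so the worst-case time constant of PE has exact order $\kappa/\sigma$, with or without constraints. On a ring this is $\kappa N^3$, while the bound of [10] is $\kappa N^6$. These comparisons count gossips: an iteration of PE solves a two-node subproblem, which may cost much more than a proximal gradient step. The lower bounds concern PE, not all algorithms.

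Section II states the assumptions, and Section III recalls PE. Section IV treats arbitrary gossiping patterns, Section V treats random ones, and Section VI concludes. We write $\mathbb N=\{0,1,\ldots\}$ and $\mathbb P=\{1,2,\ldots\}$, and $\partial$ denotes the subdifferential. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

## II. Problem Formulation

Let $\mathcal V=\{1,\ldots,N\}$ be the set of nodes. At each time $k\in\mathbb P$, one pair $u(k)\subset\mathcal V$ of currently linked nodes communicates. We assume $N\ge3$, since for $N=2$ one iteration of PE solves the problem.

Let $H$ be a real Hilbert space. Node $i$ holds $f_i:H\to\mathbb R$, and all nodes know $r:H\to\mathbb R\cup\{+\infty\}$. With $\Omega=\{x:r(x)<\infty\}$, the problem is

$$\min_{x\in\Omega}F(x),\qquad F=\sum_{i\in\mathcal V}\varphi_i,\qquad \varphi_i=f_i+r. \tag{2}$$

Problem (1) is the case where $r$ is the indicator function of a nonempty closed convex set.

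**Definition 1.** A convex function $f:H\to\mathbb R$ is *uniformly strictly convex* if, for some increasing homeomorphism $\gamma$ of $[0,\infty)$,
$$f(z)-f(x)-\langle s,z-x\rangle\ge\gamma(\|z-x\|)\qquad\forall x,z\in H,\ \forall s\in\partial f(x).$$

**Assumption 1.** Each $f_i$ is uniformly strictly convex and bounded on bounded sets. The function $r$ is proper, lower semicontinuous, and convex.

*Remark 1.* Boundedness on bounded sets is automatic in $\mathbb R^n$, so Assumption 1 is weaker than [1, Assumption 1]. It makes each $f_i$ Lipschitz on bounded sets and subdifferentiable everywhere. It also ensures that the subdifferential of a sum of $f_i$'s and a positive multiple of $r$ is the sum of the subdifferentials [11, Ch. 16]. By taking a minimum, we use one $\gamma$ for all nodes.

The rates require one of two further properties, the first of which is a form of relative smoothness [12].

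**Definition 2.** The objectives are *$\kappa$-comparable*, where $\kappa\ge1$, if they are continuously differentiable and $\kappa f_i-f_j$ is convex for all $i,j$. They are *$(m,L)$-conditioned*, where $0<m\le L$, if each $f_i$ is $m$-strongly convex with an $L$-Lipschitz gradient. In that case we set $\kappa=L/m$.

The second property implies the first, because
$$\kappa f_i-f_j=\kappa\big(f_i-\tfrac m2\|\cdot\|^2\big)+\big(\tfrac L2\|\cdot\|^2-f_j\big).$$
Neither property restricts $r$.

The next lemma shows that (2) and all the subproblems of PE are well-posed.

**Lemma 1.** *Suppose Assumption 1 holds, and let $\emptyset\ne S\subset\mathcal V$ and $y\in H$. Then $\sum_{i\in S}\varphi_i-\langle y,\cdot\rangle$ has a unique minimizer. It is the only $x$ for which there exist $s_i\in\partial f_i(x)$ and $\nu\in\partial r(x)$ with $\sum_{i\in S}(s_i+\nu)=y$.*

*Proof.* We argue as in [1, Lemma 1]. Fix $i$ and $s^0\in\partial f_i(0)$. For a unit vector $z$ and $t\in\mathbb P$, choose $s^t\in\partial f_i(tz)$. Definition 1 gives $\langle s^t-s^{t-1},z\rangle\ge2\gamma(1)$. Hence, for $\theta\ge t$,
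$$f_i(\theta z)\ge f_i(0)-t\|s^0\|+(\theta-t)\big(2t\gamma(1)-\|s^0\|\big).$$
Since $t$ is arbitrary, $f_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Also, $r$ has a continuous affine minorant. The function in the statement is therefore coercive, in addition to being proper, lower semicontinuous, and strictly convex. Thus it has a unique minimizer, which the subdifferential sum rule characterizes as claimed. ☐

**Proposition 1.** *Under Assumption 1, problem (2) has a unique solution $x^*$. If the $f_i$'s are differentiable, then $\nu^*=-\frac1N\sum_i\nabla f_i(x^*)$ belongs to $\partial r(x^*)$.*

*Proof.* Apply Lemma 1 with $S=\mathcal V$ and $y=0$. ☐

In the differentiable case, we write
$$y_i^*=\nabla f_i(x^*)+\nu^*,\qquad \zeta^2=\sum_i\|y_i^*\|^2.$$
Thus $\sum_i y_i^*=0$, and $\zeta$ measures how much the local gradients differ at the solution. Our goal is to bound how fast the nodes learn $x^*$ and $\nu^*$.

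## III. Pairwise Equalizing

In this section, we state the algorithm of [1] in a form that does not refer to constraint functions.

Node $i$ maintains an estimate $x_i(k)$ and two vectors $s_i(k)$ and $\nu_i(k)$, whose sum is denoted by $y_i(k)$. They obey the *conservation condition*

$$s_i(k)\in\partial f_i(x_i(k)),\quad \nu_i(k)\in\partial r(x_i(k))\quad\forall i\in\mathcal V,\qquad \sum_{i\in\mathcal V}y_i(k)=0. \tag{3}$$

When $u(k)=\{i,j\}$, the two nodes preserve their part of the sum,

$$y_i(k)+y_j(k)=y_i(k-1)+y_j(k-1), \tag{4}$$

and impose the *equalizing condition*

$$x_i(k)=x_j(k),\qquad \nu_i(k)=\nu_j(k). \tag{5}$$

Lemma 1 shows that these requirements can always be met, as follows.

**Algorithm 1** (Pairwise Equalizing [1]).

*Initialization:*

1. Each node $i$ obtains $(x_i,s_i,\nu_i)$ from Lemma 1 with $S=\{i\}$ and $y=0$.

*Operation:* At each iteration $k$, with $u(k)=\{i,j\}$:

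2. Nodes $i$ and $j$ obtain $(x,s_i,s_j,\nu)$ from Lemma 1 with $S=\{i,j\}$ and $y=y_i(k-1)+y_j(k-1)$.
3. Node $i$ adopts $(x,s_i,\nu)$ and node $j$ adopts $(x,s_j,\nu)$. All other states are unchanged. ■

If the subgradients are not unique, any choice is allowed. For differentiable $f_i$'s, the trajectory is unique.

In [1], $\Omega\subset\mathbb R^n$ is described by continuously differentiable convex inequality constraints and affine equality constraints. Denote all the constraint functions by $c^{(\ell)}$, and the corresponding multipliers of node $i$ by $\mu_i^{(\ell)}(k)$. The sign and complementarity conditions imposed there make

$$\nu_i(k)=\sum_\ell\mu_i^{(\ell)}(k)\nabla c^{(\ell)}(x_i(k)) \tag{6}$$

a normal vector to $\Omega$ at $x_i(k)$, and $y_i(k)$ is then the gradient of the local Lagrangian. The iterates of [1] satisfy $y_i(0)=0$ and (3)–(5), so they coincide with those of Algorithm 1.

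## IV. Convergence Analysis

For $z\in\Omega$, consider the Bregman distances and their sum at the solution,

$$D_i(z,k)=\varphi_i(z)-\varphi_i(x_i(k))-\langle y_i(k),z-x_i(k)\rangle,\qquad V(k)=\sum_{i\in\mathcal V}D_i(x^*,k).$$

The function $V$ is the Lyapunov function of [1]. Each $D_i$ is the sum of two nonnegative terms: an *objective part*, formed from $f_i$ and $s_i$, and a *constraint part*, formed from $r$ and $\nu_i$. By (5), two nodes that have just gossiped have equal constraint parts. This is why $r$ will not enter the rates.

We begin with a version of the three-point identity [13]. Let $d(k)=V(k-1)-V(k)$.

**Lemma 2.** *Suppose Assumption 1 holds. For every $z\in\Omega$ and $k\in\mathbb N$,*

$$\sum_iD_i(z,k)\ge V(k)\ge\sum_i\gamma(\|x_i(k)-x^*\|). \tag{7}$$

*For every $z\in\Omega$ and $k\in\mathbb P$,*

$$\sum_{i\in u(k)}\big(D_i(z,k-1)-D_i(z,k)\big)=\sum_{i\in u(k)}D_i(x_i(k),k-1)=d(k)\ge0. \tag{8}$$

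*Proof.* By (3), $\sum_iD_i(z,k)-V(k)=F(z)-F(x^*)\ge0$. Together with Definition 1, this gives (7).

Let $x$ be the common new estimate of the pair $u(k)$. For $i\in u(k)$,
$$D_i(z,k-1)-D_i(z,k)=D_i(x,k-1)+\langle y_i(k)-y_i(k-1),z-x\rangle.$$
The two inner products cancel by (4), which proves the first equality in (8). Taking $z=x^*$ proves the second. ☐

We measure time by the flow of information.

**Definition 3.** Given integers $0\le a<b$ and a node $l$, let $S_b=\{l\}$. For $k=b,\ldots,a+1$, let $S_{k-1}=S_k\cup u(k)$ if $u(k)$ meets $S_k$, and $S_{k-1}=S_k$ otherwise. The interval $(a,b]$ is a *round* if $S_a=\mathcal V$ for some $l$.

Thus, during a round, some node hears directly or indirectly from every other node. An interval containing a round is itself a round.

The following lemma is the main step. Its proof evaluates the distances $D_i$ at the *last* estimate of node $l$, rather than at $x^*$, and follows them backward in time. It is a nonlinear counterpart of the growing-set argument for products of averaging matrices [14], and of the contraction of divergences by Dobrushin's coefficient [15].

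**Lemma 3.** *Suppose Assumption 1 holds. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy*

$$D_j(z,k)\le\omega(D_i(z,k)) \tag{9}$$

*whenever $u(k)=\{i,j\}$ and $z$ is an estimate held by some node at some time. Let $\psi(s)=s+\omega(s)$, and let $\psi^{[n]}$ be its $n$-fold iterate. Then every round $(a,b]$ satisfies*

$$V(a)\le\psi^{[N-2]}\big(V(a)-V(b)\big). \tag{10}$$

*Proof.* Take $l$ and $S_k$ as in Definition 3. Since $V$ is nonincreasing, we may discard final iterations that do not involve $l$, and so assume $l\in u(b)$. Set $z=x_l(b)$ and $Z_k=\sum_{i\in S_k}D_i(z,k)$. We claim that
$$Z_k\le\psi^{[|S_k|-2]}\big(V(k)-V(b)\big),\qquad a\le k\le b-1.$$

Both nodes of $u(b)$ hold $z$ at time $b$. Hence (8) gives $Z_{b-1}=d(b)$, which is the claim for $k=b-1$. To pass from $k$ to $k-1$, distinguish three cases.

- If $u(k)$ is disjoint from $S_k$, then $Z_{k-1}=Z_k$.
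- If $u(k)\subset S_k$, then $Z_{k-1}=Z_k+d(k)$ by (8).
- If $u(k)=\{i,j\}$ with $i\in S_k$ and $j\notin S_k$, then $|S_{k-1}|=|S_k|+1$. By (8) and (9),
$$Z_{k-1}=Z_k+D_j(z,k)+d(k)\le\psi(Z_k)+d(k).$$

Because $\omega$ is nondecreasing, $\psi^{[n]}(s)+d\le\psi^{[n]}(s+d)$ for all $s,d\ge0$ and $n\in\mathbb N$. The claim therefore follows in each case. Finally, $S_a=\mathcal V$, so $Z_a\ge V(a)$ by (7). ☐

We now impose the connectivity condition used in [1], which goes back to [16].

**Assumption 2.** The pairs that occur infinitely often in $(u(k))_{k=1}^\infty$ form a connected graph on $\mathcal V$.

Let $k_0=0$, and let $k_{t+1}$ be the least $b$ for which $(k_t,b]$ is a round. Let $t(k)=\max\{t:k_t\le k\}$ be the number of rounds completed by time $k$.

Going backward across an interval whose pairs form a connected graph, a proper subset $S_k$ gains at least one node. Hence $N-1$ consecutive such intervals form a round. Under Assumption 2, every $k_t$ is therefore finite and $t(k)\to\infty$. No bound on $k_{t+1}-k_t$ is assumed.

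The next lemma controls the dual variables. For differentiable $f_i$'s, put
$$e_i(k)=y_i(k)-y_i^*,\qquad g_i(k)=\nabla f_i(x_i(k))-\nabla f_i(x^*).$$
Then $\sum_ie_i(k)=0$ and $\nu_i(k)-\nu^*=e_i(k)-g_i(k)$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold and the $f_i$'s are differentiable. Let $E(k)=\sum_i\|e_i(k)\|$ and $\varepsilon_t=\sup_{k\ge k_t}\max_i\|g_i(k)\|$. Then*

$$\sup_{k\ge k_t}E(k)\le E(k_t)+N^2\varepsilon_t,\qquad E(k_{t+1})\le(1-2^{2-N})E(k_t)+N^2\varepsilon_t. \tag{11}$$

*Proof.* If $u(k)=\{i,j\}$, then (4) and (5) give
$$e_i(k)=\tfrac12\big(e_i(k-1)+e_j(k-1)\big)+\tfrac12\big(g_i(k)-g_j(k)\big),$$
and symmetrically for $j$. For $k\ge k_t$, write $e=e'+e''$, where $e'$ starts from $e(k_t)$ and evolves by pairwise averaging alone.

We show by induction on $k$ that
$$\Big\|\sum_{i\in S}e_i''(k)\Big\|\le\varepsilon_t|S|(N-|S|)\qquad\forall S\subset\mathcal V.$$
This holds at $k_t$, where $e''=0$. The sum over $S$ changes only if $u(k)=\{i,j\}$ with $i\in S$ and $j\notin S$. It then becomes the average of the previous sums over $S\setminus\{i\}$ and $S\cup\{j\}$, plus a vector of norm at most $\varepsilon_t$. The average of the bounds for these two sets is $\varepsilon_t(|S|(N-|S|)-1)$, which completes the induction. Taking singletons yields $\sum_i\|e_i''(k)\|\le N^2\varepsilon_t$. Since averaging does not increase $\sum_i\|e_i'\|$, the first inequality in (11) follows.

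For the second, let $(a,b]=(k_t,k_{t+1}]$, with $l$ and $S_k$ as in Definition 3. Minimality of $b$ gives $l\in u(b)$. Let $W_k$ be the averaging matrix of $u(k)$. By backward induction, row $l$ of $W_b\cdots W_{k+1}$ has entries at least $2^{1-|S_k|}$ on $S_k$. Consequently, the two identical rows of $W_b\cdots W_{a+1}$ indexed by $u(b)$ have all entries at least $2^{1-N}$.

Subtract $2^{1-N}$ from every entry of these two rows. The resulting matrix is nonnegative, with column sums $1-2^{2-N}$. It still maps $e'(a)$ to $e'(b)$, because $\sum_ie_i'(a)=0$. Hence $\sum_i\|e_i'(b)\|\le(1-2^{2-N})E(a)$. ☐

These lemmas give convergence without a constraint qualification.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then PE satisfies $\|x_i(k)-x^*\|\to0$ for all $i\in\mathcal V$. If the $f_i$'s are continuously differentiable, then also $\|\nu_i(k)-\nu^*\|\to0$.*

*Proof.* By Lemma 2, all estimates lie in a bounded open ball. Let $G$ be a Lipschitz constant of all the $f_i$'s on this ball. For $z$, $i$, $j$, and $k$ as in (9), the objective part of $D_j(z,k)$ is at most
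$$2G\|z-x_i(k)\|\le2G\gamma^{-1}(D_i(z,k)).$$
Its constraint part equals that of $D_i(z,k)$. Thus (9) holds with $\omega(s)=s+2G\gamma^{-1}(s)$, which is continuous and vanishes at zero.

Since $V$ is nonnegative and nonincreasing, $V(k_t)-V(k_{t+1})\to0$. Lemma 3 gives $V(k)\to0$, and (7) gives $x_i(k)\to x^*$. For continuously differentiable objectives, it follows that $\varepsilon_t\to0$. Then (11) gives $E(k)\to0$, so $\nu_i(k)\to\nu^*$. ☐

*Remark 2.* Theorem 1 contains [1, Theorem 2]. The proof of [1, Proposition 4] infers convergence of $x_i(k)$ from $\|x_i(k)-x_i(k-1)\|\to0$, which is not sufficient by itself. The argument above does not use that step.

For the rates, we record two estimates that hold for $(m,L)$-conditioned objectives. The standard lower bounds on the objective part [17, Sec. 2.1] give

$$D_i(z,k)\ge\max\Big\{\frac m2\|z-x_i(k)\|^2,\ \frac1{2L}\|\nabla f_i(z)-\nabla f_i(x_i(k))\|^2\Big\}. \tag{12}$$

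Strong convexity of $\varphi_i$, applied at $x^*$ with the subgradient $y_i^*$, gives

$$D_i(x^*,k)\le\langle e_i(k),x_i(k)-x^*\rangle-\frac m2\|x_i(k)-x^*\|^2\le\frac{\|e_i(k)\|^2}{2m}. \tag{13}$$

Since $y_i(0)=0$, it follows that $V(0)\le\zeta^2/(2m)$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the objectives are $\kappa$-comparable. Let*
$$\rho=1-(1+\kappa)^{2-N}.$$
*Then $V(b)\le\rho V(a)$ for every round $(a,b]$. If the objectives are $(m,L)$-conditioned and $\kappa=L/m$, then for all $k\in\mathbb N$,*

$$\sum_i\|x_i(k)-x^*\|^2\le\frac{\zeta^2}{m^2}\rho^{t(k)},\qquad \sum_i\|\nu_i(k)-\nu^*\|^2\le C_{N,\kappa}\,\zeta^2\rho^{t(k)}, \tag{14}$$

*where $C_{N,\kappa}$ depends only on $N$ and $\kappa$.*

*Proof.* Let $u(k)=\{i,j\}$. Convexity of $\kappa f_i-f_j$ shows that the objective part of $D_j(z,k)$ is at most $\kappa$ times that of $D_i(z,k)$. The constraint parts are equal. Hence (9) holds with $\omega(s)=\kappa s$, and (10) becomes
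$$V(a)\le(1+\kappa)^{N-2}\big(V(a)-V(b)\big).$$
This is the asserted contraction. The first bound in (14) now follows from (12) and the bound on $V(0)$.

Inequality (12) also gives $\varepsilon_t\le\sqrt\kappa\,\zeta\rho^{t/2}$. Since $E(0)\le\sqrt N\zeta$ and $\frac12\le1-2^{2-N}\le\rho$, iterating (11) yields
$$E(k_t)\le\sqrt N\,\zeta\rho^t+\frac{N^2\sqrt\kappa\,\zeta}{1-\sqrt\rho}\,\rho^{(t-1)/2}.$$
The first inequality in (11) and the identity $\nu_i-\nu^*=e_i-g_i$ complete the proof. ☐

We can now answer the question in [1, Remark 2].

**Corollary 1.** *Under the hypotheses of [1, Theorem 2], the multipliers of every node converge to the optimal multipliers $\mu^*$. If, in addition, the objectives are $(m,L)$-conditioned and the constraint gradients are locally Lipschitz, the multiplier errors are $O(\rho^{t(k)/2})$ as $k\to\infty$, with a problem-dependent constant.*

*Proof.* By Theorem 1, an inequality constraint that is inactive at $x^*$ is eventually inactive at $x_i(k)$, so its multiplier is eventually zero. Let $J(x)$ be the matrix whose columns are the gradients of the remaining constraints. If there are none, the proof is complete. Otherwise, regularity of $x^*$ implies that $J(x)$ has full column rank near $x^*$.

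By (6), the remaining multipliers eventually equal $J(x_i(k))^\dagger\nu_i(k)$, where $J^\dagger=(J^TJ)^{-1}J^T$. Their optimal values are $J(x^*)^\dagger\nu^*$. Near $x^*$, the map $J^\dagger$ is continuous, and it is Lipschitz under the additional hypothesis. Now apply Theorems 1 and 2. ☐

The following proposition shows how close $\rho$ is to the best one-round factor.

**Proposition 2.** *In the one-round bound of Theorem 2, $\rho$ cannot be replaced by any number smaller than $1-\big(\sqrt\kappa/(1+\kappa)\big)^{N-2}$. For $\kappa=1$, $\rho$ is optimal even for $(1,1)$-conditioned objectives constrained to $\Omega=[-1,1]$.*

*Proof.* Let $H=\mathbb R$, and use the round $u(k)=\{k,k+1\}$, $1\le k\le N-1$. Let $\beta_1=-\beta_N=\beta>0$, let the other $\beta_i$'s be zero, and put $\pi_i=y_i+\beta_i$. In both examples below, $x^*=0$ and $\pi_i(0)=\beta_i$.

First take $r=0$ and $f_i(x)=w_ix^q/q-\beta_ix$, where $q\ge2$ is even, $w_i=\kappa$ for odd $i$, and $w_i=1$ for even $i$. These objectives satisfy Assumption 1 and are $\kappa$-comparable. Since $\pi_i=w_ix_i^{q-1}$, a gossip divides $\pi_i+\pi_j$ in the ratio $w_i:w_j$, regardless of $q$. Just before the last gossip, $\pi_{N-1}=\theta\beta$, where
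$$\theta=\prod_{i=1}^{N-2}\frac{w_{i+1}}{1+\kappa}\le\Big(\frac{\sqrt\kappa}{1+\kappa}\Big)^{N-2}.$$
The round therefore reduces $\sum_i|\pi_i|$ from $2\beta$ to $2\beta(1-\theta)$. Moreover,
$$D_i(0,k)=(1-1/q)\,w_i\,|\pi_i(k)/w_i|^{q/(q-1)}\to|\pi_i(k)|\quad\text{as }q\to\infty.$$
Thus $V(N-1)/V(0)\to1-\theta$.

Next let $r$ be the indicator of $[-1,1]$ and $f_i(x)=x^2/2-\beta_ix$. Now $\pi_i=x_i+\nu_i$, so gossips average the $\pi_i$'s, and the same computation applies with $\theta=2^{2-N}$. The estimate $x_i$ is the projection of $\pi_i$ onto $[-1,1]$. Hence $D_i(0,k)=\pi_ix_i-x_i^2/2$ differs from $|\pi_i|$ by at most $1/2$. Letting $\beta\to\infty$ gives $V(N-1)/V(0)\to1-2^{2-N}$. ☐

## V. Convergence Analysis under Random Gossiping

In this section, we show that for random gossiping the exponential dependence on $N$ gives way to a nearly linear dependence on the inverse spectral gap. We use the model of [18].

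**Assumption 3.** The pairs $u(k)$ are independent and identically distributed, with $\Pr(u(k)=\{i,j\})=p_{ij}$. The pairs with $p_{ij}>0$ form a connected graph on $\mathcal V$.

Let $b_{ij}\in\mathbb R^N$ have entries $1/\sqrt2$ at $i$, $-1/\sqrt2$ at $j$, and zero elsewhere. Define
$$\Pi_k=b_{ij}b_{ij}^T\ \text{ when }u(k)=\{i,j\},\qquad Q=\mathbb E\,\Pi_k.$$
These matrices act blockwise on $H^N$. Each $\Pi_k$ is an orthogonal projection, and $Q$ is half the Laplacian with weights $p_{ij}$. Let $\sigma$ and $\bar\sigma\le1$ be the smallest and largest positive eigenvalues of $Q$, and let $Q^\dagger$ be its pseudoinverse. Put
$$R=\max_{p_{ij}>0}b_{ij}^TQ^\dagger b_{ij},\qquad \tau=\bar\sigma R,\qquad \Lambda=1+\log\tau.$$

Since $1/\bar\sigma\le R\le1/\sigma$, we have $1\le\tau\le\bar\sigma/\sigma$. The number $b_{ij}^TQ^\dagger b_{ij}$ is the effective resistance between $i$ and $j$ for the conductances $p_{ij}$, and is thus at most $1/p_{ij}$. For uniform sampling from a graph of maximum degree $\Delta$, we also have $\bar\sigma\le\Delta p_{ij}$, so $\tau\le\Delta$. For uniform sampling from the complete graph, $\tau=1$.

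Let $\boldsymbol\xi_k$, $\mathbf e_k$, and $\mathbf g_k$ stack the vectors $x_i(k)-x^*$, $e_i(k)$, and $g_i(k)$, respectively. Without constraints, the dual error is bounded by a multiple of the primal error, and a one-step analysis suffices. With constraints, a large normal vector can leave the estimate unchanged. We therefore bound the error summed over all future times.

Two ideas are borrowed. Step 1 below adapts the time-translation estimate of Alt and Luckhaus [19] for degenerate parabolic equations. Step 4 uses the $Q^\dagger$ seminorm and effective resistances, as is done for unconstrained dual coordinate methods [20].

**Proposition 3.** *Suppose Assumptions 1 and 3 hold and the objectives are $(1/\kappa,1)$-conditioned. Let $U(k)=V(k)+\|\mathbf e_k\|^2/\Lambda$. There is an absolute constant $C\ge1$ such that, with $T=C\kappa\Lambda/\sigma$,*

$$\sum_{j\ge k}\mathbb E\,U(j)\le T\,\mathbb E\,U(k)\qquad\forall k\in\mathbb N. \tag{15}$$

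*Proof.* We first check finiteness. Fix a finite sequence of pairs that forms a round and has positive probability. Successive blocks of iterations of that length equal this sequence independently, and $t(k)$ is at least the number of such blocks completed by time $k$. Thus $\mathbb E\rho^{t(k)}$ decays geometrically. By Theorem 2, the expectations of $V(k)$, $\|\boldsymbol\xi_k\|^2$, $\|\mathbf g_k\|^2$, and $\|\mathbf e_k\|^2$ are summable. Together with (21) below, this makes all the sums in the proof finite.

By conditioning on the finitely many possible histories up to time $k$, it suffices to treat $k=0$, using no property of the initial state other than (3). Write $U_0=U(0)$, and define
$$|\mathbf v|_+^2=\langle\mathbf v,Q\mathbf v\rangle,\qquad |\mathbf v|_-^2=\langle\mathbf v,Q^\dagger\mathbf v\rangle.$$
If $\mathbf v$ is determined before iteration $k$, independence gives

$$\mathbb E\|\Pi_k\mathbf v\|^2=\mathbb E|\mathbf v|_+^2. \tag{16}$$

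Let $\mathbf q_k=\mathbf e_{k-1}-\mathbf e_k$ and $\boldsymbol\delta_k=\mathbf g_k-\mathbf g_{k-1}$. Condition (4) says that $\mathbf q_k=\Pi_k\mathbf q_k$. Condition (5) says that $\Pi_k\boldsymbol\xi_k=0$ and $\Pi_k(\mathbf e_k-\mathbf g_k)=0$. Hence

$$\mathbf q_k=\Pi_k(\mathbf e_{k-1}-\mathbf g_{k-1}-\boldsymbol\delta_k). \tag{17}$$

Set
$$A=\sum_{k\ge1}\mathbb E\|\mathbf q_k\|^2,\qquad B=\sum_{k\ge0}\mathbb E|\boldsymbol\xi_k|_+^2,\qquad Y=\sum_{k\ge0}\mathbb E\,V(k).$$
By (8) and (12),
$$\|\Pi_k\boldsymbol\xi_{k-1}\|^2\le\|\boldsymbol\xi_k-\boldsymbol\xi_{k-1}\|^2\le2\kappa d(k),\qquad \|\boldsymbol\delta_k\|^2\le2d(k).$$
Summing these inequalities, and using (12) once more, we obtain

$$B\le2\kappa U_0,\qquad \sum_{k\ge1}\mathbb E\|\boldsymbol\delta_k\|^2\le2U_0,\qquad \|\mathbf g_k\|^2\le2V(k). \tag{18}$$

*Step 1: the gradients vary slowly.* For $a\in\mathbb N$ and $h\in\mathbb P$, inequality (12) and the definition of $D_i$ give
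$$\begin{aligned}
\tfrac12\|\mathbf g_{a+h}-\mathbf g_a\|^2&\le\sum_iD_i(x_i(a),a+h)\\
&=V(a+h)-V(a)+\langle\boldsymbol\xi_a,\mathbf e_a-\mathbf e_{a+h}\rangle\\
&\le\sum_{j=1}^h\langle\Pi_{a+j}\boldsymbol\xi_a,\mathbf q_{a+j}\rangle.
\end{aligned}$$
For each $j$, the expectations of the last inner products sum over $a$ to at most $\sqrt{AB}$, by (16) and the Cauchy–Schwarz inequality. Set $\mathbf g_k=0$ for $k<0$, and bound the first $h$ terms below by (18). This yields

$$\sum_{k\ge0}\mathbb E\|\mathbf g_k-\mathbf g_{k-h}\|^2\le2h\big(U_0+\sqrt{AB}\big). \tag{19}$$

*Step 2: comparison with a moving average.* Define
$$\hat{\mathbf g}_k=\sum_{h\ge1}Q(I-Q)^{h-1}\mathbf g_{k-h},\qquad \mathbf w_k=\mathbf g_k-\hat{\mathbf g}_k.$$
The blocks of $\hat{\mathbf g}_k$ sum to zero, and

$$\hat{\mathbf g}_0=0,\qquad \hat{\mathbf g}_k=\hat{\mathbf g}_{k-1}+Q\mathbf w_{k-1}. \tag{20}$$

For each positive eigenvalue $\lambda$ of $Q$, the weights $\lambda(1-\lambda)^{h-1}$, $h\in\mathbb P$, sum to one. Jensen's inequality on each eigenspace therefore gives

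$$\sum_{k\ge0}\mathbb E\|\hat{\mathbf g}_k\|^2\le\sum_{k\ge0}\mathbb E\|\mathbf g_k\|^2\le2Y, \tag{21}$$

as well as
$$|\mathbf w_k|_+^2\le\sum_{h\ge1}\alpha_h\|\mathbf g_k-\mathbf g_{k-h}\|^2,\qquad \alpha_h=\max_{\sigma\le\lambda\le\bar\sigma}\lambda^2(1-\lambda)^{h-1}.$$

We use $\alpha_h\le\bar\sigma^2$ for $h\le1/\bar\sigma$. Since $(1-\lambda)^{h-1}\le3\exp(-\lambda h)$, we also have $\alpha_h\le2/h^2$ for $1/\bar\sigma<h\le2/\sigma$, and $\alpha_h\le3\sigma^2\exp(-\sigma h)$ for $h>2/\sigma$. Hence
$$\sum_{h\ge1}h\alpha_h\lesssim\bar\Lambda,\qquad\text{where }\ \bar\Lambda=1+\log(\bar\sigma/\sigma)\ge\Lambda.$$
With (18) and (19), it follows that

$$K:=\sum_{k\ge1}\mathbb E\big(|\mathbf w_{k-1}|_+^2+\|\boldsymbol\delta_k\|^2\big)\lesssim\bar\Lambda\big(U_0+\sqrt{AB}\big). \tag{22}$$

*Step 3: a bound on $A$.* Let $\boldsymbol\eta_k=\mathbf e_k-\hat{\mathbf g}_k$. Its blocks sum to zero, and $\boldsymbol\eta_0=\mathbf e_0$. For a fixed $k$, abbreviate $\boldsymbol\eta=\boldsymbol\eta_{k-1}$, $\mathbf w=\mathbf w_{k-1}$, $\mathbf q=\mathbf q_k$, $\boldsymbol\delta=\boldsymbol\delta_k$, and $\Pi=\Pi_k$. By (17) and (20),

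$$\mathbf q=\Pi(\boldsymbol\eta-\mathbf w-\boldsymbol\delta),\qquad \boldsymbol\eta_k=\boldsymbol\eta-\mathbf q-Q\mathbf w. \tag{23}$$

The decomposition $\boldsymbol\eta-\mathbf q=(I-\Pi)\boldsymbol\eta+\Pi(\mathbf w+\boldsymbol\delta)$ is orthogonal, so
$$\|\boldsymbol\eta_k\|^2=\|\boldsymbol\eta\|^2-\|\Pi\boldsymbol\eta\|^2+\|\Pi(\mathbf w+\boldsymbol\delta)\|^2-2\langle\boldsymbol\eta-\mathbf q,Q\mathbf w\rangle+\|Q\mathbf w\|^2.$$

Let $M=\sum_{k\ge0}\mathbb E|\boldsymbol\eta_k|_+^2$. Take expectations and sum over $k$, using (16) for $\boldsymbol\eta$ and $\mathbf w$, and the bound $\|Q\mathbf w\|\le|\mathbf w|_+$. We obtain
$$M\le\|\mathbf e_0\|^2+3K+2\sqrt{MK}+2\sqrt{AK}.$$
The first equation in (23) gives $A\le3(M+K)$. Young's inequality then yields $A+M\lesssim\|\mathbf e_0\|^2+K$. Since $\|\mathbf e_0\|^2\le\Lambda U_0$, inequality (22) gives $A\lesssim\bar\Lambda(U_0+\sqrt{AB})$, and thus $A\lesssim\bar\Lambda U_0+\bar\Lambda^2B$. By (18) and (22),

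$$A+K\lesssim\bar\Lambda^2\kappa U_0. \tag{24}$$

*Step 4: a bound on the dual error.* By (23),
$$\boldsymbol\eta_k-\boldsymbol\eta=-\Pi\boldsymbol\eta+(\Pi-Q)\mathbf w+\Pi\boldsymbol\delta.$$
The vectors $\boldsymbol\eta$ and $\mathbf w$ are determined before iteration $k$, and $Q^\dagger Q\boldsymbol\eta=\boldsymbol\eta$. Therefore
$$\begin{aligned}
2\,\mathbb E\langle Q^\dagger\boldsymbol\eta,\boldsymbol\eta_k-\boldsymbol\eta\rangle&=-2\,\mathbb E\|\boldsymbol\eta\|^2+2\,\mathbb E\langle\Pi Q^\dagger\boldsymbol\eta,\boldsymbol\delta\rangle\\
&\le-\mathbb E\|\boldsymbol\eta\|^2+\sigma^{-1}\mathbb E\|\boldsymbol\delta\|^2,
\end{aligned}$$
where we used $\mathbb E\|\Pi Q^\dagger\boldsymbol\eta\|^2=\mathbb E|\boldsymbol\eta|_-^2\le\sigma^{-1}\mathbb E\|\boldsymbol\eta\|^2$. Because $\mathbf q$ lies in the range of $\Pi$, we also have
$$|\boldsymbol\eta_k-\boldsymbol\eta|_-^2=|\mathbf q+Q\mathbf w|_-^2\le2R\|\mathbf q\|^2+2|\mathbf w|_+^2.$$
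Expand $\mathbb E|\boldsymbol\eta_k|_-^2$ with these two estimates and sum over $k$. Using (18), (24), and $R\ge1$, we get
$$\sum_{k\ge0}\mathbb E\|\boldsymbol\eta_k\|^2\le\frac{\|\mathbf e_0\|^2+2U_0}{\sigma}+2RA+2K\lesssim\frac{\Lambda U_0}\sigma+R\bar\Lambda^2\kappa U_0.$$
Put $\theta=\sigma R\in(0,1]$. Then $\bar\Lambda=\Lambda+\log(1/\theta)$, so $\theta\bar\Lambda^2\lesssim\Lambda^2$. Combining this with (21) gives

$$Z:=\sum_{k\ge0}\mathbb E\|\mathbf e_k\|^2\lesssim Y+\frac{\Lambda^2\kappa U_0}\sigma. \tag{25}$$

*Step 5: conclusion.* The blocks of $\mathbf e_k$ sum to zero, so (13) gives
$$V(k)\le\langle\mathbf e_k,\boldsymbol\xi_k\rangle\le\sigma^{-1/2}\|\mathbf e_k\|\,|\boldsymbol\xi_k|_+.$$
By the Cauchy–Schwarz inequality, (18), and (25),
$$Y^2\le\frac{BZ}\sigma\lesssim\frac{\kappa U_0}\sigma\Big(Y+\frac{\Lambda^2\kappa U_0}\sigma\Big).$$
Hence $Y\lesssim\kappa\Lambda U_0/\sigma$. By (25), $Z/\Lambda$ obeys the same bound. Since $\sum_{k\ge0}\mathbb E\,U(k)=Y+Z/\Lambda$, this proves (15). ☐

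The summed bound implies exponential decay.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold and the objectives are $(m,L)$-conditioned. Let $T=C\kappa(1+\log\tau)/\sigma$, with the absolute constant $C$ of Proposition 3. Then, for all $k\in\mathbb N$,*
$$\mathbb E\sum_i\|x_i(k)-x^*\|^2\le\frac{9\zeta^2}{m^2}\exp(-k/T),\qquad \mathbb E\sum_i\|\nu_i(k)-\nu^*\|^2\le6T^2\zeta^2\exp(-k/T).$$

*Proof.* Dividing $r$ and all the $f_i$'s by $L$ leaves the estimates and both assertions unchanged, so let $L=1$. Then $U(0)\le3\kappa\zeta^2/2$.

Let $\Sigma_k$ be the left side of (15). We have $\Sigma_{k+1}=\Sigma_k-\mathbb E\,U(k)\le(1-1/T)\Sigma_k$, and hence
$$\mathbb E\,U(k)\le\Sigma_k\le T\exp(-k/T)\,U(0).$$
Since $\|\mathbf e_k-\mathbf g_k\|^2\le4\Lambda U(k)$ and $\kappa\Lambda\le T$, the second assertion follows.

For $k\ge\lfloor T\rfloor$, monotonicity of $V$ gives $(\lfloor T\rfloor+1)\,\mathbb E\,V(k)\le\Sigma_{k-\lfloor T\rfloor}$. Thus $\mathbb E\,V(k)\le\exp(1-k/T)\,U(0)$. This also holds for smaller $k$, because $V(k)\le U(0)$. The first assertion now follows from $\|\boldsymbol\xi_k\|^2\le2\kappa V(k)$. ☐

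Finally, we show that the factor $\kappa/\sigma$ cannot be improved for PE on any network.

**Theorem 4.** *For every distribution satisfying Assumption 3 and all $0<m\le L$, there is an $(m,L)$-conditioned quadratic problem with $H=\mathbb R^{2^N}$ and $r=0$ on which PE satisfies*
$$\mathbb E\|\boldsymbol\xi_k\|^2\ge\exp(-320\,\sigma k/\kappa)\,\|\boldsymbol\xi_0\|^2>0\qquad\forall k\in\mathbb N.$$

*Proof.* Consider the Jordan–Wigner matrices
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(N-i)}.$$
They are symmetric, have zero diagonal, square to $I$, and anticommute. Hence $(\sum_ia_i\Gamma_i)^2=(\sum_ia_i^2)I$ for all real $a_i$. Let $\alpha=(L+m)/2$, $\beta=(L-m)/2$, and $A_i=\alpha I+\beta\Gamma_i$. Then $mI\preceq A_i\preceq LI$, and for $i\ne j$,

$$A_i^{-1}+A_j^{-1}=\frac{2\alpha I-\beta(\Gamma_i+\Gamma_j)}{mL}\succeq\frac I{4m},\qquad \sum_iA_i\succeq(N-\sqrt N)\alpha I. \tag{26}$$

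Equip $H^N$ with the inner product $\langle\mathbf x,\mathbf x'\rangle_A=\sum_i\langle x_i,A_ix_i'\rangle$. For quadratic objectives with Hessians $A_i$, a gossip on $\{i,j\}$ is the orthogonal projection $P_{ij}$ onto $\{x_i=x_j\}$. The operator $P=\sum_{\{i,j\}}p_{ij}P_{ij}$ is self-adjoint and fixes all consensus vectors. It therefore preserves their orthogonal complement $\mathcal X=\{\mathbf x:\sum_iA_ix_i=0\}$. By (26),

$$\langle\mathbf x,(I-P)\mathbf x\rangle_A=\sum_{\{i,j\}}p_{ij}\big\langle x_i-x_j,(A_i^{-1}+A_j^{-1})^{-1}(x_i-x_j)\big\rangle\le8m\langle\mathbf x,Q\mathbf x\rangle. \tag{27}$$

Let $a\in\mathbb R^N$ be a unit eigenvector of $Q$ for $\sigma$, and let $v$ be the first coordinate vector of $H$. Let $\mathbf x$ be the orthogonal projection of $(a_iv)_{i\in\mathcal V}$ onto $\mathcal X$. The projection subtracts a consensus vector, so $\langle\mathbf x,Q\mathbf x\rangle=\sigma$. The vector $z=\sum_ia_iA_iv=\beta\sum_ia_i\Gamma_iv$ has norm $\beta\le\alpha$. Using (26) and $N\ge3$, we obtain
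$$\|\mathbf x\|_A^2=\alpha-\Big\langle z,\Big(\sum_iA_i\Big)^{-1}z\Big\rangle\ge\alpha\Big(1-\frac1{N-\sqrt N}\Big)\ge\frac L{10}.$$

By (27), the least eigenvalue $\epsilon$ of $I-P$ on $\mathcal X$ satisfies $\epsilon\le80\sigma/\kappa$. Moreover, $I-P$ has trace $2^N$ and $\dim\mathcal X=(N-1)2^N$, so $\epsilon\le1/(N-1)\le1/2$.

Choose an eigenvector $\mathbf c\in\mathcal X$ for $\epsilon$, and set $f_i(x)=\frac12\langle x-c_i,A_i(x-c_i)\rangle$. Then $x^*=0$ and $\boldsymbol\xi_0=\mathbf c$, so $\mathbb E\,\boldsymbol\xi_k=P^k\mathbf c=(1-\epsilon)^k\mathbf c$. Jensen's inequality and $1-\epsilon\ge\exp(-2\epsilon)$ complete the proof. ☐

*Remark 3.* Theorems 3 and 4 determine the worst-case time constant of PE up to a constant factor whenever $\tau$ is bounded. We do not know whether the factor $1+\log\tau$ is necessary on other networks. The exact one-round factor for $\kappa>1$ also remains open.

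## VI. Conclusion

We have shown that PE converges under minimal connectivity for uniformly strictly convex objectives that are bounded on bounded sets, with no regularity requirement on the common constraints. Under the hypotheses of [1], its multipliers converge as well. For smooth strongly convex objectives, convergence is linear per round, with a factor independent of the constraints, the dimension, and the lengths of the rounds. For the same objectives under i.i.d. gossiping, identical constraints increase the worst-case time constant of PE by at most a factor of order $1+\log\tau$.
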